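# Braess's Paradox in Linear Regression with Strategic Data Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear regression game, agents pay for the precision of their data and share the benefit of the generalized least squares (GLS) estimate. Roussillon, Gast, Loiseau and Mertikopoulos bounded the rate at which the equilibrium error decays as agents are added. We show that adding an agent can also make it grow, and we determine by how much. For the trace and for mean squared errors, the game is a selfish routing problem whose flow is the vector of estimator weights, and the worst factor is exactly $4/3$. For general scalarizations of degree $q$ and costs with growth exponents between $p$ and $P$, it is the positive root of $\rho^{1+1/q}=1/p+(1-1/P)\rho$. For $q=1$ and unrestricted costs, this is the golden ratio. The same constants measure the largest advantage of a fixed-weight estimator over GLS, and they improve the known approximate Aitken theorem. Finally, making private attributes public can raise the error by the larger factor, even for the trace.

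## 1 Introduction

Suppose that an analyst estimates $\beta\in\mathbb R^d$ from responses $y_i=\beta^\top x_i+\varepsilon_i$ with independent noise of variance $1/\lambda_i$. The GLS estimator has covariance $(\sum_i\lambda_ix_ix_i^\top)^{-1}$. One more observation can only shrink this matrix, so the analyst never has a reason to refuse data.

When precision is costly, the $\lambda_i$ are chosen by the data sources. Roussillon et al. [1] study a game in which each agent privately observes $x_i$ and trades a provision cost against the error of the common model. They bound the equilibrium error above and below by powers of the number of agents. They also show that one agent with high costs can ruin ordinary least squares, whereas GLS keeps the rate guaranteed by any subset of the agents [1, Appendix E].

These bounds do not compare the error before an arrival with the error after it. An entrant changes the incentives of everybody else, and so does any news about the others' attributes. This raises two questions. *Can more data sources, or better informed ones, make the GLS estimate worse? If so, by how much?*

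**Our contributions.** We answer both questions with sharp constants, under the cost assumptions of the main theorem of [1].

1. For linear scalarizations, the equilibrium GLS weights form a Wardrop flow, and the error is its total latency (Theorem 1).
2. We find the largest factor by which entry can raise the error, for linear and for general scalarizations (Theorem 2). One entrant suffices, in dimension two, with i.i.d. attributes and any number of incumbents. Such increases can recur forever in a growing population (Corollary 1).
3. We find the largest gain from replacing GLS by fixed weights (Theorem 3), and the largest loss from informing the agents (Theorem 4).
4. Admitting everyone is a $4/3$-approximation to the best set of sources for linear scalarizations. No polynomial-time rule has a better guarantee unless $\mathsf P=\mathsf{NP}$ (Theorem 5).

**Related work.** The game with public attributes is due to Ioannidis and Loiseau [2] and Gast et al. [3]. The closest result to ours is in [3], where GLS is shown to be optimal at equilibrium only up to a constant factor. We improve that factor in Section 5. Huang et al. [4] study related design games between contributors. In a sequential model, Liang and Mu [5] show that agents can become trapped on an inefficient set of complementary sources. Teoh [6] shows that disclosure can reduce contributions to a public good. We know of no earlier sharp bound on the harm of entry or disclosure in the regression game.

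The paradox is named after its counterpart in traffic networks [7]. The constant $4/3$ for affine latencies is due to Roughgarden and Tardos [8]. Correa et al. [9] extended it to latencies for which $L(w)/w$ is nonincreasing. Once Theorem 1 is available, the unrefined upper bound $4/3$ follows by their variational argument, which we adapt. Dumrauf and Gairing [10] refine routing bounds using a minimum and a maximum degree, and Theorem 5 is modelled on a result of Roughgarden [11]. Optimizing over estimator weights goes back to Elfving [12], and the link between experimental design and electrical networks is classical (see [13]).

## 2 Problem setup and assumptions

**The linear regression game.** Agent $i$ draws an attribute vector from a law $\mu_i$ and chooses a precision $\lambda_i(x)\ge0$ for each possible value $x$. The main model of [1] has *i.i.d. attributes*, that is, $\mu_i=\mu$. Point masses give the *public attributes* of [3].

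We call a pair $j=(i,x)$ with $\mu_i(x)>0$ a *slot*. It has weight $m_j=\mu_i(x)$, attribute $x_j=x$ and provision cost $c_j=c_i$. Set
$$C(\lambda)=\sum_jm_jc_j(\lambda_j),\qquad M(\lambda)=\sum_jm_j\lambda_jx_jx_j^\top,\qquad f(\lambda)=F\big(M(\lambda)^{-1}\big).$$
If $M$ is singular, $f$ is the increasing limit of $F((M+\eta I)^{-1})$ as $\eta\downarrow0$. Agent $i$ minimizes $\mathbb E[c_i(\lambda_i(x_i))]+f(\lambda)$.

The function $C+f$ is a potential for this game. Following [1, Proposition 1], an *equilibrium* means a minimizer of $C+f$. Every minimizer is a Nash equilibrium. Conversely, if $F$ is differentiable, every Nash equilibrium with invertible $M$ is a minimizer. The *error* $\mathcal E$ is the value of $f$ at equilibrium.

**Technical assumptions.** The following hold throughout, for exponents $1\le p\le P\le\infty$ with $p$ finite.

**Assumption 1.** The laws $\mu_i$ have finite supports, whose union spans $\mathbb R^d$.

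**Assumption 2.** The scalarization $F$ is nonnegative, nonzero, convex, nondecreasing in the semidefinite order, and homogeneous of degree $q\ge1$.

**Assumption 3.** Each $c_i:\mathbb R_+\to\mathbb R_+$ is convex and increasing, and $a^pc_i(\ell)\le c_i(a\ell)\le a^Pc_i(\ell)$ for all $a>1$ and $\ell>0$.

The exponents $p,P$ are the $p_{\min},p_{\max}$ of [1]. Every convex increasing cost that vanishes at zero satisfies Assumption 3 with $(p,P)=(1,\infty)$. We call $F$ *linear* if $F(V)=\operatorname{tr}(BVB^\top)$ for some $B\in\mathbb R^{r\times d}$. This covers the trace and the mean squared prediction errors.

## 3 Preliminaries and first results

The function $f$ is positive, lower semicontinuous, convex, nonincreasing, homogeneous of degree $-q$, and finite on positive profiles. Call any such function *admissible*. We write $\langle g,\lambda\rangle=\sum_jm_jg_j\lambda_j$ and
$$\Psi(t)=\min_\lambda\,[C(\lambda)+tf(\lambda)],\qquad t>0 .$$
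All full proofs are in Appendix A.

**Proposition 1.** *For admissible $f$, an equilibrium exists. At any equilibrium $\lambda$, with $\mathcal E=f(\lambda)$, there are nonnegative $g_j\in\partial c_j(\lambda_j)$ such that, for every profile $\kappa$,*
$$\langle g,\lambda\rangle=q\mathcal E,\qquad \langle g,\kappa\rangle\ge q\mathcal E\Big(\frac{\mathcal E}{f(\kappa)}\Big)^{1/q},\qquad \frac{q\mathcal E}P\le C(\lambda)\le\frac{q\mathcal E}p. \tag{1}$$
*Moreover, $\mathcal E=\Psi'(1)$. In particular, all equilibria have the same error. If the functions $\Psi$ of a sequence of games converge pointwise to that of a limit game, the errors converge too.*

The next result shows that a paradox needs both heterogeneous agents and several dimensions.

**Proposition 2.** *Adding agents never increases the error if $d=1$, or if all agents, old and new, have the same cost and the same attribute law.*

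## 4 Characterization of the equilibrium as a flow

Let $F$ be linear. A *flow* is a family of vectors $w_j\in\mathbb R^r$ with $\sum_jm_jw_jx_j^\top=B$. For public attributes, this says that $\sum_jw_jy_j$ is an unbiased estimator of $B\beta$.

A slot whose weight has norm $a>0$ chooses the precision
$$\ell_j(a)=\operatorname*{arg\,min}_{\ell>0}\ \big[c_j(\ell)+a^2/\ell\big].$$
Its *latency* is $L_j(a)=a/\ell_j(a)$. Put $\ell_j(0)=0$ and $L_j(0)=L_j(0+)$, and define
$$\Pi(w)=\sum_jm_j\int_0^{|w_j|}L_j(a)\,da,\qquad \operatorname{Lat}(w)=\sum_jm_j|w_j|\,L_j(|w_j|).$$

**Theorem 1.** *The functions $\ell_j$ and $L_j$ are nondecreasing, and $L_j$ is continuous. The equilibria are the profiles $\lambda_j=\ell_j(|w^*_j|)$, where $w^*$ minimizes $\Pi$ among flows. Their error is $\operatorname{Lat}(w^*)$. If attributes are public and the analyst commits to the weights $w$, the equilibrium error is $\operatorname{Lat}(w)$.*

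*Sketch of proof.* The Gauss–Markov theorem expresses $f$ as a minimum over flows. We exchange this minimum with the minimum over precisions. ∎

If the attributes are the incidence vectors of the edges of a graph and the target is a difference $\beta_s-\beta_t$, then flows are ordinary unit flows between $s$ and $t$. In that case $\Pi$ is the potential whose minimizers are the Wardrop equilibria [8]. Thus GLS corresponds to selfish routing, and the best fixed-weight estimator corresponds to optimal routing.

The cost $\ell^p$ gives a latency proportional to $a^{(p-1)/(p+1)}$. With $n$ identical agents, each carries a flow of order $1/n$, so the rate $n^{-(p-1)/(p+1)}$ of [1] is the latency in light traffic.

## 5 Sharp bounds on the paradox

**A three-agent example.** Let $F(V)=b^\top Vb$ with $b=(2,1)$. Agent 1 has attribute $(1,0)$ and cost $\ell$. Agent 2 has attribute $(0,1)$ and cost $\max(\ell,\ell^4)$. The equilibrium is $\lambda=(2,1)$, and the error is $3$.

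Add an agent with attribute $(2,-1)$ and cost $\epsilon^2\ell$, where $0<\epsilon<1$. At the profile $(2\epsilon,1,(1-\epsilon)/\epsilon)$ we have $M^{-1}b=(1,2-\epsilon)$. The marginal benefits $(x_i^\top M^{-1}b)^2$ are $1$, $(2-\epsilon)^2$ and $\epsilon^2$. Each is a subgradient of the corresponding cost, so this profile is an equilibrium. Its error is $4-\epsilon$.

The entrant lets GLS shift weight from agent 1 to agent 2. Agent 1 then almost stops contributing, while agent 2 finds extra precision too expensive. The kink is not needed for this effect. With costs $\ell$ and $\ell^3/3$, target $b=(15/8,1)$ and entrant attribute $(3,-2)$, the error rises from $23/8$ to $27/8-\epsilon/2$.

**Main result: the largest harm from entry.** Let $R$ be the unique positive root of
$$R^{1+1/q}=\frac1p+\Big(1-\frac1P\Big)R. \tag{2}$$
If $p=P$, then $R=1$ and we set $R_{\rm lin}=1$. Otherwise, set
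$$\sigma=\frac{1-1/p}{1-1/P},\qquad \delta=1-\sigma,\qquad u=\min\Big\{\sqrt\delta,\ \sqrt{P/p}-1\Big\},\qquad R_{\rm lin}=1+\frac{\delta u}{u^2+u+\delta}.$$
We always have $R_{\rm lin}\le1+\delta/(1+2\sqrt\delta)\le4/3$, and $R_{\rm lin}=4/3$ when $p=1$ and $P\ge4$.

**Theorem 2.** *Let $\mathcal E$ and $\mathcal E'$ be the errors before and after any number of agents join. Then*
$$\mathcal E'\le R\,\mathcal E,\qquad\text{and}\qquad \mathcal E'\le R_{\rm lin}\,\mathcal E\quad\text{if $F$ is linear.}$$
*Neither constant can be improved, for any values of the parameters. For every $n\ge1$, both are approached with $d=2$, i.i.d. attributes, $n$ identical incumbents and one entrant. The scalarization can be taken differentiable and strictly increasing, and equal to the trace in the linear case.*

*Sketch of proof.* For the first bound, we price the old precisions at the new marginal costs and use (1). For the second, the old flow remains feasible after entry, and we compare the two flows slot by slot. One cost function makes these comparisons tight. In the examples, the entrant is cheap only at very small precisions. A common attribute vector of small norm then lets it supply information in essentially one direction. ∎

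Thus the only classes of costs in Assumption 3 that exclude the paradox are those with $p=P$. The paradox also survives in the asymptotic regime of [1]. Write $\mathcal E_n$ for the error with the first $n$ agents of a sequence.

**Corollary 1.** *Let $p<P$ and $\epsilon>0$. There are a fixed law $\mu$, a scalarization, and a sequence of costs lying between two fixed positive functions, as in [1, Theorem 3], with the following properties. The errors satisfy $\mathcal E_n\to0$, but for infinitely many $n$ there is $n'\in(n,2n]$ with $\mathcal E_{n'}>(R-\epsilon)\mathcal E_n$. For the trace, the same holds with $R_{\rm lin}$.*

**Comparison with the approximate Aitken theorem.** For public attributes, a *fixed-weight estimator* is $\sum_iW_iy_i$ with constant vectors $W_i$ satisfying $\sum_iW_ix_i^\top=I$. It induces the estimation cost $F(\sum_iW_iW_i^\top/\lambda_i)$, extended to zero precisions by monotone limits.

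**Theorem 3.** *The equilibrium error of GLS is at most $R$ times that of any fixed-weight estimator. For linear $F$, it is at most $R_{\rm lin}$ times that error. Both constants are best possible. The upper bounds also hold for estimators with covariance $M(\lambda)^{-1}+\sum_i\Delta_i\Delta_i^\top/\lambda_i$, where the vectors $\Delta_i$ are constant.*

The last family is the one studied in [2, 3], and we do not claim tightness within it. The factor obtained in [3] is $P(p+q)/(p(P+q))$. It solves (2) with the left side replaced by its tangent at $1$, so it exceeds $R$ whenever $p<P$. For $q=1$ the values are as follows.

| $(p,P)$ | Factor of [3] | $R$ | $R_{\rm lin}$ |
|---|---|---|---|
| $(2,3)$ | $1.125$ | $1.115$ | $1.107$ |
| $(1,4)$ | $1.6$ | $1.443$ | $4/3$ |
| $(1,\infty)$ | $2$ | $(1+\sqrt5)/2$ | $4/3$ |

For unrestricted costs and large $q$, the earlier factor is $1+q$, whereas $R\sim q/\log q$.

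**The effect of information.** To compare private and public attributes under one objective, we use the Bayesian game discussed in [1, Section 2]. The attributes have a finitely supported joint law and span $\mathbb R^d$ almost surely. Each agent chooses a precision as a function of a signal about them. The estimation cost is $\mathbb E\,F((\sum_i\lambda_ix_ix_i^\top)^{-1})$, and slots are pairs of an agent and a signal value. If everyone sees all attributes, the game splits into one game of [3] per realization.

**Theorem 4.** *Refining the agents' information multiplies the error by at most $R$. This factor is approached when attributes are independent and each agent passes from knowing its own attribute to knowing all of them. For $q=1$, the scalarization can be the trace.*

For the trace and unrestricted costs, disclosure can therefore raise the error by about $62\%$, while entry can raise it by at most a third.

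**Selecting the sources.** By Theorem 2, admitting everyone is within a factor $4/3$ of the best subset of agents when $F$ is linear.

**Theorem 5.** *For every constant $\alpha<4/3$, it is NP-hard to find a subset of agents whose error is within a factor $\alpha$ of the smallest one. This holds for public attributes, $F(V)=b^\top Vb$, and costs that are all linear except one, which is $\max(\ell,\ell^4)$.*

## 6 Concluding discussion

Entry and disclosure lower the total cost of reaching a given accuracy. The equilibrium, however, depends on marginal costs, and these can rise. The resulting loss is bounded by constants that depend neither on the dimension nor on the number of agents.

Some cases remain open. The constant $R$ is sharp over the class of Assumption 2, but we do not know the sharp constant for the squared Frobenius norm alone. The example in Theorem 4 uses attributes that are independent but not identically distributed. It would also be useful to characterize the attribute sets on which the paradox is impossible for a given scalarization.

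## A Proofs

### A.1 Proof of Proposition 1

Assumption 3 forces $c_j(0)=0$. Extend $c_j$ by zero to negative arguments, and $f$ by $+\infty$ outside the orthant. Combining the subgradient inequality with Assumption 3 and letting $a\to1$ gives
$$g\ell/P\le c_j(\ell)\le g\ell/p\qquad\text{for all }\ell\ge0,\ g\in\partial c_j(\ell). \tag{3}$$

The potential is lower semicontinuous and coercive, so it has a minimizer $\lambda$. By the sum rule for subdifferentials, there are $g_j\in\partial c_j(\lambda_j)$, necessarily nonnegative, such that
$$s^{-q}f(\kappa)=f(s\kappa)\ge\mathcal E-\langle g,s\kappa-\lambda\rangle\qquad\text{for all }\kappa\text{ and all }s>0.$$
For $\kappa=\lambda$ there is equality at $s=1$, and differentiating gives $\langle g,\lambda\rangle=q\mathcal E$. The choice $s=(f(\kappa)/\mathcal E)^{1/q}$ gives the second part of (1), which is trivial if $f(\kappa)=\infty$. The third part follows from (3).

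Now suppose that $f(\kappa)=h\mathcal E<\infty$. By convexity of $C$ and (1),
$$C(\kappa)+tf(\kappa)\ge C(\lambda)+\mathcal E\,(qh^{-1/q}-q+th).$$
The minimum of $qh^{-1/q}+th$ over $h>0$ is $(q+1)t^{1/(q+1)}$. Using also the choice $\kappa=\lambda$, we obtain
$$(q+1)\big(t^{1/(q+1)}-1\big)\mathcal E\le\Psi(t)-\Psi(1)\le(t-1)\mathcal E .$$
Hence $\Psi'(1)=\mathcal E$. In every game, the right inequality places the error between the two difference quotients of $\Psi$ with step $s\in(0,1)$ on either side of $1$. Passing to the limit along the games and then letting $s\downarrow0$ proves the last claim. ∎

We will use the following *deletion rule*. Suppose that the costs of some variables are at least fixed costs multiplied by a factor tending to infinity. Suppose also that the potential is not identically infinite when these variables are zero. Then $\Psi(t)$ converges to its value with these variables set to zero. Indeed, that value is an upper bound. The minimizers are therefore bounded and their expensive coordinates tend to zero, so lower semicontinuity gives the matching lower bound.

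### A.2 Proof of Proposition 2

If $d=1$, then $\lambda_j$ maximizes $qF(1)x_j^2M^{-q-1}\ell-c_j(\ell)$ over $\ell\ge0$. If entry lowered $M$, every old slot with $x_j\ne0$ would weakly raise its precision. Then $M$ could not fall, a contradiction.

For identical agents, convexity gives symmetric equilibria $\lambda,\lambda'$ for populations $n<n'$. We may merge the agents into slots of weights $n\mu(x)$ and $n'\mu(x)$. Put $h=(n/n')(\mathcal E/\mathcal E')^{1/q}$. By (1),
$$\mathbb E_\mu[g\lambda]=\frac{q\mathcal E}n,\quad \mathbb E_\mu[g'\lambda']=\frac{q\mathcal E'}{n'},\quad \mathbb E_\mu[g\lambda']\ge\frac{q\mathcal Eh}n,\quad \mathbb E_\mu[g'\lambda]\ge\frac{q\mathcal E'}{n'h}.$$
Subgradients are monotone, so $(g-g')(\lambda-\lambda')\ge0$ pointwise. It follows that
$$(1-h)\Big(\frac{\mathcal E}n-\frac{\mathcal E'}{n'h}\Big)\ge0 .$$
If $\mathcal E'>\mathcal E$, then $h<1$ and $n'h<n$, so the left side is negative. ∎

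### A.3 Proof of Theorem 1

For $a>0$, the precision $\ell_j(a)$ is characterized by $L_j(a)^2\in\partial c_j(\ell_j(a))$. By monotonicity of $\partial c_j$, the functions $\ell_j$ and $L_j$ cannot move in opposite directions. Their product is $a$, so both are nondecreasing. Hence $1\le L_j(a')/L_j(a)\le a'/a$ for $a'>a$, and $L_j$ is continuous.

The value $\min_\ell[c_j(\ell)+a^2/\ell]$ tends to zero with $a$. By the envelope theorem, its derivative is $2L_j(a)$. It therefore equals $2\int_0^aL_j$.

The Gauss–Markov theorem states that
$$f(\lambda)=\min_{w\text{ flow}}\ \sum_jm_j|w_j|^2/\lambda_j ,$$
with $0/0=0$. The equilibria are thus the $\lambda$-components of the joint minimizers of $\sum_jm_j[c_j(\lambda_j)+|w_j|^2/\lambda_j]$. For fixed $w$, the unique minimizer is $\lambda_j=\ell_j(|w_j|)$. Its value is $2\Pi(w)$, and its variance term is $\operatorname{Lat}(w)$. This proves all the claims. ∎

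### A.4 Proof of Theorem 2

**Step 1: The general upper bound.** Consider two admissible games of degree $q$, with equilibria $\lambda$ and $\lambda'$. Assume only that the second has a profile $\kappa$ with
$$C'(\kappa)\le C(\lambda),\qquad f'(\kappa)\le f(\lambda). \tag{4}$$
For entry, $\kappa$ is $\lambda$ extended by zeros. Put $\rho=\mathcal E'/\mathcal E$. By (1) and convexity of $C'$,
$$q\mathcal E'\rho^{1/q}\le\langle g',\kappa\rangle\le C'(\kappa)-C'(\lambda')+\langle g',\lambda'\rangle\le\frac{q\mathcal E}p+\Big(1-\frac1P\Big)q\mathcal E'.$$
Thus $\rho^{1+1/q}-(1-1/P)\rho-1/p\le0$. The left side is convex in $\rho$, negative at zero and unbounded above. So (2) has one positive root, and $\rho\le R$.

If $p=P$, the bound is $1$, and it is approached by an entrant whose cost tends to infinity. From now on $p<P$. Evaluating at $\rho=1$ and $\rho=P/p$ shows that $1<R<P/p$.

**Step 2: The upper bound for linear $F$.** Let $\gamma=1/(1-1/P)$ and
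$$K=\min_{1<T\le\sqrt{P/p}}\frac{T^2-\sigma}{T-1}=u+2+\frac\delta u .$$
For $T^2\le P/p$ we have $T^2-\sigma\ge\gamma(T^2-1)$, with equality at $T^2=P/p$. Hence $2\gamma\le K\le\gamma(1+\sqrt{P/p})$.

We claim that every latency satisfies, for all $a,a'\ge0$,
$$a'L(a')\ge\sigma\,aL(a)+Ka\,\big(L(a')-L(a)\big). \tag{5}$$
By continuity we may take $a,a'>0$. Let $\ell,\ell'$ be the corresponding precisions, and let $g=L(a)^2$ and $g'=L(a')^2$. Put $\tau=L(a')/L(a)$ and $Y=g'\ell'/(g\ell)$. Since $aL(a)=g\ell$, inequality (5) reads $Y\ge\sigma+K(\tau-1)$.

Convexity and (3) give
$$g'\ell\le c(\ell)-c(\ell')+g'\ell'\le g\ell/p+(1-1/P)g'\ell'.$$
This rearranges to $Y\ge\sigma+\gamma(\tau+1)(\tau-1)$. By the two bounds on $K$, the claim follows when $\tau\le1$ or $\tau\ge\sqrt{P/p}$. In the remaining case $\tau>1$, so $\ell'\ge\ell$. Then $Y\ge\tau^2\ge\sigma+K(\tau-1)$ by the definition of $K$. This proves (5).

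Let $w^*$ minimize $\Pi$ in the new game, and let $w$ be any flow. Differentiating along the segment from $w^*$ to $w$, and using convexity of the norm, gives
$$\sum_jm_j|w_j|L_j(|w_j^*|)\ge\operatorname{Lat}(w^*).$$
Sum (5) with $a=|w_j|$ and $a'=|w_j^*|$. We obtain $\operatorname{Lat}(w^*)\ge\sigma\operatorname{Lat}(w)+K(\operatorname{Lat}(w^*)-\operatorname{Lat}(w))$, that is,
$$\operatorname{Lat}(w^*)\le\frac{K-\sigma}{K-1}\operatorname{Lat}(w)=R_{\rm lin}\operatorname{Lat}(w). \tag{6}$$
Take for $w$ the old equilibrium flow extended by zeros, and apply Theorem 1.

**Step 3: Two limit games.** Both constants are continuous as $P\to\infty$, so for tightness we may assume $P<\infty$. Define
$$c_\star(\ell)=\begin{cases}(\sigma/P)(\ell/\sigma)^p,&0\le\ell<\sigma,\\ \ell-1+1/p,&\sigma\le\ell\le1,\\ \ell^P/p,&\ell>1.\end{cases}$$
This function is continuous and convex. On each piece $\ell c_\star'/c_\star\in[p,P]$, so Assumption 3 holds. Moreover, $1\in\partial c_\star(\sigma)$ and $\partial c_\star(1)=[1,P/p]$. Also, $c_\star(\ell)/\ell^p$ is bounded below by a positive constant.

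We choose $T\in(1,\sqrt{P/p}]$ and positive weights with $m_1+m_2=1$. Write
$$z=(1,T),\qquad b=(m_1,m_2),\qquad S=m_1\sigma+m_2T^2 .$$

*Linear case.* Take $T=1+u$, $m_2=\delta/(u^2+u+\delta)$ and $F(V)=b^\top Vb$. Then $S=b^\top z=R_{\rm lin}$.

*General case.* Take $T^2=P/p$, and choose the weights so that $S=R$. This is possible because $\sigma<R<P/p$. By (2),
$$D:=m_1+m_2T^2=1/p+(1-1/P)S=R^{1+1/q}.$$
Let $\tilde b=(m_1,m_2T)/\sqrt D$ and $F(V)=\frac1q\max(b^\top Vb,\tilde b^\top V\tilde b)^q$. By Jensen's inequality, $(b^\top z)^2\le D=(\tilde b^\top z)^2$.

In both cases $F(zz^\top)=S^{q+1}/q$. Consider two games with provision cost $m_1c_\star(\lambda_1)+m_2c_\star(\lambda_2)$ and with estimation costs
$$f_0(\lambda)=F\big(\operatorname{diag}(m_1\lambda_1,m_2\lambda_2)^{-1}\big),\qquad f_1(\lambda)=\frac{S^{q+1}}{q\,(m_1\lambda_1+m_2T^2\lambda_2)^q}.$$

We have $f_0\ge\frac1q(m_1/\lambda_1+m_2/\lambda_2)^q$, with equality at $(1,1)$. At that point the minorant has gradient $-(m_1,m_2)$. So $(1,1)$ is an equilibrium for $f_0$, with error $1/q$.

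At $(\sigma,1)$, the gradient of $f_1$ is $-(m_1,m_2T^2)$. So $(\sigma,1)$ is an equilibrium for $f_1$, with error $S/q$. The ratio of the two errors is $S$.

**Step 4: Realization with i.i.d. attributes.** Let $H$ be large, and put
$$v=(T,-1),\qquad\theta=(P-p)/3,\qquad m_0=H^{p+\theta},\qquad Z=1+m_0 .$$
Let $\mu$ give probabilities $m_1/Z$, $m_2/Z$ and $m_0/Z$ to
$$\sqrt{Z/n}\;e_1,\qquad\sqrt{Z/n}\;e_2,\qquad\sqrt{ZH/(nm_0)}\;v .$$
The $n$ incumbents have cost $(Z/n)c_\star$. The entrant has cost $ZH^\theta(\ell/n)^P$.

By convexity, we may compute $\Psi$ with a common incumbent strategy, written $(\lambda_1,\lambda_2,\lambda_0/H)$. Write the entrant's strategy as $n(\kappa_1,\kappa_2,\kappa_0/H)$. Then
$$M=\sum_{j=1}^2m_j(\lambda_j+\kappa_j)e_je_j^\top+(\lambda_0+\kappa_0)vv^\top,$$
$$C=\sum_{j=1}^2m_j\big[c_\star(\lambda_j)+H^\theta\kappa_j^P\big]+H^{p+\theta}c_\star(\lambda_0/H)+H^{-\theta}\kappa_0^P .$$
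The cost of $\lambda_0$ is at least a constant times $H^\theta\lambda_0^p$. Before entry $\kappa=0$, and the deletion rule shows that $\Psi$ converges to that of $f_0$ as $H\to\infty$.

After entry, we use the Cauchy–Schwarz bound $M^{-1}\succeq zz^\top/(z^\top Mz)$, applied to $M+\eta I$ if $M$ is singular. Since $z^\top v=0$, it gives $f\ge f_1(\lambda_1+\kappa_1,\lambda_2+\kappa_2)$. Drop the costs of $\lambda_0,\kappa_0$ and apply the deletion rule to $\kappa_1,\kappa_2$. This shows that $\liminf\Psi(t)$ is at least the value for $f_1$.

Conversely, fix $\lambda_1,\lambda_2>0$, take $\kappa_0=\log H$, and set the other variables to zero. The entrant's cost tends to zero, and $M^{-1}\to zz^\top/(m_1\lambda_1+m_2T^2\lambda_2)$. Hence $\Psi$ converges to that of $f_1$. By Proposition 1, $\mathcal E'/\mathcal E\to S$.

**Step 5: Regular scalarizations.** Fix $H$. In the general case, replace $F$ by
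$$\frac1q\Big(\big[(b^\top Vb)^{1/\eta}+(\tilde b^\top V\tilde b)^{1/\eta}\big]^\eta+\eta\operatorname{tr}V\Big)^q,\qquad0<\eta<1 .$$
In the linear case, replace it by $b^\top Vb+\eta\operatorname{tr}V$. These functions satisfy Assumption 2, are strictly increasing and differentiable on positive definite matrices, and decrease to $F$ as $\eta\downarrow0$.

Since $f$ is nonincreasing and $C$ is continuous, $\Psi(t)$ equals the infimum over positive profiles. So the functions $\Psi$ converge, and the errors do too. Finally, a positive definite linear scalarization becomes the trace after an invertible linear change of the attributes. ∎

### A.5 Proof of Corollary 1

We may assume $P<\infty$. Fix an example from Theorem 2 with one incumbent and ratio above $R-\epsilon$, or above $R_{\rm lin}-\epsilon$ for the trace. Both of its costs are multiples of $\ell^P$ on $[1,\infty)$.

For $\Lambda\ge1$, let $k=\lceil\Lambda^{(P+q)/(P-1)}\rceil$. Replace each of the two agents, with cost $c$, by $k$ agents with cost
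$$\tilde c(\ell)=\Lambda^{-q}k^{-1}c(k\ell/\Lambda).$$
Call these $2k$ agents a *block*, with the incumbents listed first. Substituting the precisions $\Lambda\lambda/k$ multiplies the original potential, and both errors, by $\Lambda^{-q}$. Also $c(1)\le\tilde c(1)\le2^{P-1}c(1)$. With Assumption 3, this gives lower and upper envelopes for the costs that do not depend on $\Lambda$.

Append blocks one at a time. After the potential is multiplied by $\Lambda^q$, a precision $\Lambda\kappa$ costs an earlier agent at least $\Lambda^qc_i(\kappa)$. By the deletion rule, the earlier agents have no effect on the rescaled errors as $\Lambda\to\infty$. Choosing each $\Lambda$ large enough therefore gives the required ratio between the middle and the end of every block. It also makes the errors at the ends of the blocks tend to zero. The upper bound of Theorem 2 then gives $\mathcal E_n\to0$. ∎

### A.6 Proof of Theorem 3

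Each competing estimator has an admissible estimation cost. By Aitken's theorem, this cost is at least that of GLS. So (4) holds with $\kappa=\lambda$, which gives the bound $R$.

For linear $F$, the vectors $BW_i$ form a flow, and Theorem 1 and (6) give the bound $R_{\rm lin}$. For the second family, the estimation cost is $\min_w\sum_i(|w_i|^2+|B\Delta_i|^2)/\lambda_i$. As in A.3, the equilibrium error is $\sum_ia_iL_i(a_i)$, where $a_i^2=|w_i|^2+|B\Delta_i|^2$ for some flow $w$. This is at least $\operatorname{Lat}(w)$, so (6) applies again.

For tightness, take three agents with attributes $\sqrt{m_1}e_1$, $\sqrt{m_2}e_2$, $v$ and costs $m_1c_\star$, $m_2c_\star$, $H^{-\theta}\ell^P$. The unbiased linear estimator that uses only the first two responses has fixed weights and induces $f_0$. Its error is $1/q$. By the argument of Step 4, the GLS error tends to $S/q$. If $p=P$, a single agent with $d=1$ attains the ratio $1$. ∎

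### A.7 Proof of Theorem 4

The Bayesian estimation cost is admissible. Agents can ignore extra information, so (4) holds and the upper bound follows. Tightness is trivial if $p=P$. Otherwise we may assume $P<\infty$, and we use $T,m_1,m_2,D$ from the general case of Step 3.

Let $z_1,\dots,z_k$ be independent, equal to $1$ or $T$ with probabilities $m_1$ and $m_2$. Thus $\mathbb Ez_i^2=D$. Work in $\mathbb R^{k+1}$ with basis $e_0,\dots,e_k$, and let $F(V)=V_{00}^q/q$. There are $2k$ agents:

- agent $i$ has attribute $e_i/\sqrt{kD}$, cost $c_\star/k$ and precision $\lambda_i$;
- its partner has attribute $e_i-z_ie_0$, cost $c_\star/k^2$ and precision $\kappa_i$.

The attributes are independent and always span the space. For positive precisions, a Schur complement gives
$$\frac1{V_{00}}=\sum_{i=1}^k\frac{z_i^2}{kD/\lambda_i+1/\kappa_i}\le\frac1{kD}\sum_{i=1}^k\lambda_iz_i^2. \tag{7}$$
As in Step 5, positive profiles suffice to compute $\Psi$.

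*Private attributes.* Agent $i$ learns nothing, so $\lambda_i$ is deterministic. By (7) and Jensen's inequality,
$$\Psi(t)\ge\min_\ell\,[c_\star(\ell)+t\ell^{-q}/q].$$
The profiles $\lambda_i=\ell$, $\kappa_i=1$ attain this bound as $k\to\infty$, by the law of large numbers and bounded convergence. The limit game has equilibrium $\ell=1$ and error $1/q$.

*Public attributes.* Let $\bar\lambda_1$ and $\bar\lambda_2$ be the averages over $i$ of $\mathbb E[\lambda_i\mid z_i=1]$ and $\mathbb E[\lambda_i\mid z_i=T]$. Since $D^q=R^{q+1}$, inequality (7) and Jensen's inequality give
$$C+tf\ge m_1c_\star(\bar\lambda_1)+m_2c_\star(\bar\lambda_2)+tf_1(\bar\lambda_1,\bar\lambda_2).$$
Profiles with $\kappa_i=1$ and with $\lambda_i$ a fixed positive function of $z_i$ attain the right side as $k\to\infty$. The limit game is that of $f_1$, whose error is $R/q$.

By Proposition 1, the ratio of the errors tends to $R$. For $q=1$, the perturbation of Step 5 turns $F$ into the trace. ∎

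### A.8 Proof of Theorem 5

We reduce from PARTITION: given positive integers $a_1,\dots,a_k$ with sum $A$, decide whether some signs satisfy $\sum_js_ja_j=0$.

Work in $\mathbb R^{k+2}$ with basis $e_1,e_2,h_1,\dots,h_k$. Put $v=2e_1-e_2$ and $b=2e_1+e_2+\sum_jh_j$. Agents 1 and 2 are those of the three-agent example. Thus $L_1\equiv1$, and $L_2(a)=\max(1,a)$ for $a\le2$. For each $j$, add a pair of agents with attributes $h_j\pm a_jv$ and cost $\epsilon^2\ell$. Their latency is $\epsilon$.

A subset that contains neither agent of some pair cannot estimate $b^\top\beta$, and its error is infinite. For the other subsets that admit a flow, we give excluded agents flow zero and distinguish two cases.

*Exactly one agent of each pair is present.* Let $s_j$ be their signs, and let $\tau=\sum_js_ja_j$. Each of these agents carries flow $1$, while $w_1=2-2\tau$ and $w_2=1+\tau$. If $\tau=0$ and agents 1 and 2 are present, the error is $3+k\epsilon$. If $\tau\le-1$, then $w_1\ge4$. If $\tau\ge1$, then $w_2\ge2$. In these last two cases the error is at least $4$.

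*Both agents of some pair are present.* Let $w$ minimize $\Pi$, and let $y$ be a Lagrange multiplier for $\sum_iw_ix_i=b$. Every present agent satisfies
$$|x_i^\top y|\le L_i(|w_i|),\qquad w_i\,x_i^\top y=|w_i|L_i(|w_i|).$$
In particular, the error is $b^\top y$. The complete pair gives $|2y_1-y_2|=|v^\top y|\le\epsilon$. It follows that $|h_j^\top y|\le2a_j\epsilon$ for every $j$.

Taking the inner product of the flow constraint with $e_1+2e_2$ gives $w_1+2w_2=4$. If $w_1>0$, then $y_1=1$. Otherwise $w_2\ge2$, and then $y_2\ge2$. Either way $2y_1+y_2\ge4-\epsilon$, so the error is at least $4-3A\epsilon$.

Fix a rational $\eta>0$ with $\alpha(3+\eta)<4-3\eta$, and take $\epsilon=\eta/A$. The instance has polynomial size. If a partition exists, some subset has error at most $3+\eta$. Every subset within a factor $\alpha$ of the optimum then encodes a partition, which can be checked in polynomial time. ∎
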